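\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\qed}{\hfill $\square$}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Fo}{\mathcal{F}^0}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ib}{{\bar\imath}}
\newcommand{\act}{\operatorname{act}}

\begin{document}

\title{An Inexact Feasible Interior Point Method for Convex Quadratic
Programming with Additive Dependence on the Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inexact feasible interior point methods are known to solve a convex quadratic
program in $n$ variables with $\Oh(\sqrt n\log(1/\varepsilon))$ Newton systems,
each solved to a fixed relative accuracy in the Euclidean norm. We give a method
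for which
\[
\Oh\Big(\log(1/\varepsilon)+\min\Big\{\sqrt n\log(1/\varepsilon),\;
n\sqrt{\log(n\kappa)\log(1/\varepsilon)},\; n^2\log(n\kappa)\Big\}\Big)
\]
such solves suffice. Here $\kappa$ is a circuit imbalance measure which depends
only on the constraint matrix and on a factor of the Hessian. Any relative
accuracy below one is admissible, strict complementarity is not assumed, and the
method does not need to know $\kappa$. We prove a similar bound for errors
measured in the infinity norm. For both norms we also prove the bound
$\Oh(\log(1/\varepsilon))+2^{\Oh(n)}$, which involves no condition measure.
\end{abstract}

\noindent{\it Keywords:}
Inexact Newton Method, Interior Point Algorithms, Quadratic Programming,
Worst-case Complexity Analysis, Circuit Imbalance, Extrapolation.

\parindent 0pt \parskip 8pt

\section{Introduction}
\label{Intro}

When an interior point method (IPM) relies on an iterative linear solver, a
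natural unit of work is one Newton system solved with a fixed relative residual
$\delta$, as in the inexact Newton method \cite{DES}. We call this unit a
{\it solve}. This paper asks how many solves are needed to reduce the average
complementarity gap of a convex quadratic program (QP) in $n$ variables from
$\mu^0$ to $\varepsilon\le\mu^0$. Throughout we write
\[
L=2+\ln(\mu^0/\varepsilon).
\]

Gondzio \cite{Gondzio} gave two answers. His short-step method needs
$\Oh(\sqrt n\,L)$ solves with $\delta=0.3$ in the Euclidean norm, and his
long-step method needs $\Oh(nL)$ solves with $\delta=0.05$ in the infinity norm.
For linear programming (LP), iteration bounds of order $\sqrt n\,L$ were later
obtained for inexact potential reduction \cite{SG}, predictor-corrector
\cite{DCAD} and orthogonal subspace methods \cite{MFWT}. The last of these was
extended to QP in \cite{Wu}. With exact directions the same order is attainable
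in a wide neighbourhood \cite{AZ}, and for LP the factor $\sqrt n$ can be
replaced, up to logarithms, by the square root of the rank \cite{LS}. In all these
bounds $L$ is multiplied by a power of a dimension.

For LP with exact linear algebra there is a second family of results. Vavasis and
Ye \cite{VY} showed that the central path consists of $\Oh(n^2)$ short curved
pieces joined by nearly straight ones. Their layered least squares method stops
after $\Oh(n^{3.5}\log(n+\bar\chi))$ iterations, where $\bar\chi$ is a condition
measure of the constraint matrix. With $\bar\chi^*$ denoting its best value under
column scaling, Monteiro and Tsuchiya \cite{MT} proved the bound
$\Oh(n^{3.5}\log(n+\bar\chi^*)+\min\{L,n^2\log L\})$ for the ordinary
predictor-corrector method. Dadush et al.\ \cite{DHNV} reduced the layered least
squares bound to $\Oh(n^{2.5}\log n\log(n+\bar\chi^*))$. Bounds in terms of
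straight line complexity, among them a bound $2^{\Oh(n)}$ independent of the
data, are given in \cite{ADLNV,DMNV}. They use subspace layered least squares or
trust region steps.

For QP, algorithms whose cost does not depend on the right-hand side or the linear
objective are known in the strictly convex case \cite{GSK} and in the separable
case \cite{CLM}. These algorithms fix variables after solving auxiliary
optimization problems and do not follow one central path. A difficulty for path
following is that a QP may have no strictly complementary solution, so that some
variables tend to zero like $\sqrt\mu$. Mizuno \cite{Mizuno} and Sturm
\cite{Sturm} obtained superlinear convergence in this situation, and Stoer and
Wechs \cite{SW} proved that the path is analytic in $\sqrt\mu$. The superlinear
rates are asymptotic and assume exact directions.

We prove a global bound of the Vavasis--Ye type for every convex QP, using only
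solves of fixed accuracy. Let $\kappa$ be the circuit imbalance measure defined in
Section~\ref{Back}. For any fixed $\delta<1$ the number of solves made by our
method is
\begin{align}
&\Oh\big(L+\min\{\sqrt n\,L,\ n\sqrt{L\ln(n\kappa)},\ n^2\ln(n\kappa)\}\big)
&&\text{for the Euclidean norm,}\label{intro2}\\
&\Oh\big(L+\ln n\cdot\min\{\sqrt n\,L,\ n\sqrt{L\ln(n\kappa)}\}\big)
&&\text{for the infinity norm.}\label{introInf}
\end{align}
These bounds are never worse than those of \cite{Gondzio}, and as
$\varepsilon\to0$ their leading term does not depend on $n$. By comparison, the
short-step method of \cite{Gondzio} reduces the gap by a factor
$1-\Theta(1/\sqrt n)$ per solve on every instance. For a diagonal Hessian we obtain
a bound which depends on the constraint matrix alone. For LP the power $n^2$ in
(\ref{intro2}) is lower than those in \cite{VY,MT,DHNV}, although the layered
least squares methods terminate exactly and ours does not.

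The gain concerns high accuracy. If $L$ is smaller than the threshold $L_1$ defined
in (\ref{L1L2}), our Euclidean bound is the familiar $\Oh(\sqrt n\,L)$. Also, the
bound $\Oh(\sqrt n\,L\ln n)$ for the infinity norm already follows by combining a
short-step method with iterative refinement. The remaining terms in the two minima
are, to our knowledge, new.

The method predicts the next point by quadratic extrapolation in $\sqrt\mu$ through
the last three iterates, and it uses the linear solver only to correct the
prediction. Extrapolation along a barrier trajectory goes back to Fiacco and
McCormick \cite{FM}, and the variable $\sqrt\mu$ is suggested by \cite{Sturm,SW}.
From the LP literature we borrow three ideas: crossover events \cite{VY}, the
description of central path coordinates by circuits and their bottlenecks
\cite{DKNOV}, and the charging of events to individual coordinates \cite{ADLNV}.
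Our main new tool is Lemma~\ref{Tangent}. It builds an approximate tangent to the
central path of a QP from a circuit decomposition, with an error governed by the
number of coordinates taking part in a crossover rather than by $n$.

Section~\ref{Back} fixes the notation, the model of inexactness and the condition
measure. Section~\ref{Complexity} describes the algorithm and proves the complexity
bounds. Section~\ref{Prac} comments on implementation, and
Section~\ref{Conclusions} concludes.

\section{Interior point methods: background}
\label{Back}

Let $n\ge2$, let $A\in\RR^{m\times n}$ have full row rank, and let $Q$ be symmetric
positive semidefinite. The problem is
\[
\min\ c^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad Ax=b,\ x\ge0 .
\]
We write $z=(x,s)$ for a primal-dual point. The multiplier $y$ is determined by
$z$ and is usually left out. The strictly feasible set
\[
\Fo=\{z>0\mid Ax=b,\ A^Ty+s-Qx=c\text{ for some }y\}
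\]
is assumed to be nonempty. Products, quotients and functions of vectors are taken
componentwise, $\one$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm.
All constants hidden in $\Oh(\cdot)$ are absolute.

It is standard that there is an optimal point $z^*\ge0$, which satisfies the linear
equations and $x^*s^*=0$, and that the equation $xs=\mu\one$ has a unique solution
in $\Fo$, depending smoothly on $\mu>0$ \cite{MA,Wright}. We put
$\mu(t)=\mu^0e^{-t}$ for $t\in\RR$ and denote the corresponding point of the
central path by $z(t)$. The difference of two solutions of the linear equations
satisfies
\begin{equation}
\Delta x^T\Delta s=\Delta x^TQ\Delta x\ge0. \label{mono}
\end{equation}
With $\bar\mu=x^Ts/n$, the two neighbourhoods used in \cite{Gondzio} are
\begin{align*}
N_2(0.1)&=\{z\in\Fo\mid\|xs-\bar\mu\one\|\le0.1\bar\mu\},\\
N_S(0.5)&=\{z\in\Fo\mid0.5\bar\mu\one\le xs\le2\bar\mu\one\}.
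\end{align*}
We allow any starting point $\hat z$ in the larger set $N_S(0.5)$ and put
$\mu^0=\hat x^T\hat s/n$. Proximity to the path is measured by
\[
\Phi(z,t)=\|xs/\mu(t)-\one\|\quad\text{for }z\in\Fo,\qquad
\Phi(z,t)=\infty\quad\text{otherwise.}
\]
Observe that $\Phi(z,t)\le0.05$ implies $z\in N_2(0.1)$.

Fix $p\in\{2,\infty\}$ and $\delta\in(0,1)$. Given $z\in\Fo$ and $\xi\in\RR^n$, a
{\it solve} returns a direction with
\begin{equation}
A\Delta x=0,\qquad A^T\Delta y+\Delta s-Q\Delta x=0,\qquad
s\Delta x+x\Delta s=\xi+r, \label{Newton}
\end{equation}
where the residual is arbitrary subject to $\|r\|_p\le\delta\|\xi\|_p$. This is the
error model of \cite{Gondzio}, applied here to general right-hand sides $\xi$.
Solving again with right-hand side $-r$ and adding the two directions reduces the
residual by a further factor $\delta$. Hence, for $0<\phi<1$, the accuracy
$\|r\|\le\phi\|\xi\|$ is reached after at most
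\begin{equation}
\left\lceil\frac{\ln(c_p/\phi)}{1-\delta}\right\rceil\ \text{solves},\qquad
c_2=1,\quad c_\infty=\sqrt n. \label{refine}
\end{equation}
Our bounds count every one of these solves.

The remaining definitions are needed only in the analysis. Choose a factorization
\[
Q=R^TDR,\qquad R\in\RR^{n'\times n},\quad n'\le n,\quad
D=\operatorname{diag}(D_1,\dots,D_{n'}),\quad D_j>0,
\]
and let $V=\{(v,Rv)\mid Av=0\}$. An {\it elementary vector} of a subspace is a
nonzero vector of that subspace with minimal support. Let $\kappa$ be the largest
ratio $|g_i/g_j|$ of two nonzero entries of an elementary vector $g$ of $V$ or of
$V^\perp$. This is the {\it circuit imbalance measure}, and the two subspaces in
fact give the same value \cite{DHNV}. For LP we take $n'=0$ and obtain the usual
measure $\kappa_A\le\bar\chi$ of the null space of $A$, which equals one if $A$ is
totally unimodular.

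We will use the following theorem of Rockafellar \cite{Rock}. Every vector $\Delta$
of a subspace $U$ is a sum of at most $\dim U$ elementary vectors $g$ of $U$, each
of which satisfies $g_i\Delta_i\ge0$ and $|g_i|\le|\Delta_i|$ for all $i$. Such a
sum is called a {\it conformal decomposition}.

Fix any optimal point $z^*$. Let $k\ge1$ be the least number of intervals of the
form $[a,n\kappa a]$ which cover the positive entries of $z^*$. Let $\rho\ge1$ be
the corresponding number for $D_1,\dots,D_{n'}$. Then $k\le n$ and $\rho\le n$, and
the choice $D=I$ gives $\rho=1$. Finally put
\begin{equation}
L_1=\rho k\ln(n\kappa),\qquad L_2=(\rho+k)\,k\ln(n\kappa), \label{L1L2}
\end{equation}
so that $L_1\le L_2\le2nL_1$.

\section{Worst-case complexity results}
\label{Complexity}

We first describe the algorithm and bound the cost of one iteration. We then show
that its steps are long whenever each variable behaves like a multiple of $1$,
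$\sqrt\mu$ or $\mu$. Next we bound the total deviation of the central path from such
behaviour. The theorems follow by counting rejected steps.

\subsection{The algorithm and its corrector}

The first lemma is the usual Newton estimate (compare \cite[Lemma 3.1]{Gondzio}),
stated for a general target $\psi$.

\begin{lem}\label{Step}
Let $z\in\Fo$, $\mu>0$, $\psi\ge0.5\mu\one$ and $\xi=\psi-xs$. Suppose that
$\|\xi\|\le\phi\mu$ with $\phi\le0.1$, and that (\ref{Newton}) holds with
$\|r\|\le\phi\|\xi\|$. Then $z^+=z+\Delta z$ belongs to $\Fo$ and
$\|x^+s^+-\psi\|\le3\phi^2\mu$.
\end{lem}

{\bf Proof:}
We have $xs\ge0.4\mu\one$. Put $u=\sqrt{s/x}\,\Delta x$ and
$v=\sqrt{x/s}\,\Delta s$. By (\ref{mono}),
\[
\|u\|^2+\|v\|^2\le\|u+v\|^2=\|(\xi+r)/\sqrt{xs}\|^2\le(1.1\phi)^2\mu/0.4 .
\]
Hence every entry of $\Delta z/z$ has modulus at most $1.1\phi/0.4<1$, and $z^+>0$.
Moreover $\|\Delta x\Delta s\|\le(\|u\|^2+\|v\|^2)/2\le2\phi^2\mu$. The claim follows
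from $x^+s^+-\psi=r+\Delta x\Delta s$.
\qed

Set $\tau=10^{-4}$ and $h_{\min}=0.01/\sqrt n$. The {\it corrector} receives a point
with
\begin{equation}
\Phi(z,t)\le0.05\,e^{-h} \label{accept}
\end{equation}
and returns one with
\begin{equation}
\Phi(z,t)\le\tau e^{-22h}. \label{target}
\end{equation}
It does so by taking the steps of Lemma~\ref{Step} with $\psi=\mu(t)\one$ and the
successive tolerances $\phi_0=0.05e^{-h}$, $\phi_{i+1}=3\phi_i^2$. Since
$3\phi_5=(0.15e^{-h})^{32}$, five steps are enough. By (\ref{refine}) they cost
\begin{equation}
\Oh\big((1+h+\ln c_p)/(1-\delta)\big)\ \text{solves}. \label{cost}
\end{equation}

The starting point is centred by target following \cite{JRTV}. Let
$K=\lceil15\sqrt n\rceil$. For $i=1,\dots,K$ take one step of Lemma~\ref{Step} with
$\mu=\mu^0$, $\phi=0.1$ and $\psi=(1-i/K)\hat x\hat s+(i/K)\mu^0\one$. Consecutive
targets differ by less than $0.07\mu^0$ in norm and each step leaves an error of at
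most $0.03\mu^0$, so the lemma applies every time. The corrector with $t=0$ and
$h=h_{\min}$ then produces a point $z^0$. This phase takes $\Oh(\sqrt n)$ Newton
steps, each with a tolerance bounded away from zero.

{\bf Algorithm.} Put $t_0=0$ and $h_0=h_{\min}$. For $l=0,1,\dots$, while $t_l<L$:
\begin{enumerate}
\item If $l\ge2$, try $h=2h_l,\,h_l,\,h_l/2,\dots,2h_{\min}$ in this order. For each
$h$ let $\tilde z$ be the value at $\sqrt{\mu(t_l+h)}$ of the polynomial of degree at
most two which takes the value $z^i$ at $\sqrt{\mu(t_i)}$ for $i=l-2,l-1,l$. Accept
the first $h$ with $\Phi(\tilde z,t_l+h)\le0.05e^{-h}$.
\item If $l<2$ or every trial has been rejected, take $h=h_{\min}$ and
$\tilde z=z^l$.
\item Put $h_{l+1}=h$ and $t_{l+1}=t_l+h$. Apply the corrector to $\tilde z$, with
$t=t_{l+1}$, to obtain $z^{l+1}$.
\end{enumerate}

The point chosen in Step 2 also satisfies (\ref{accept}), because for $h=h_{\min}$
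\[
\Phi(z^l,t_l+h)\le e^h\tau+\sqrt n\,(e^h-1)<0.011 .
\]
Thus the algorithm is well defined, and all its points from $z^0$ onwards lie in
$N_2(0.1)$. It stops, since $h_l\ge h_{\min}$, and its last iterate satisfies
$x^Ts/n\le(1+\tau)\mu^0e^{-L}\le\varepsilon$.

Let $j_l$ be the number of trials rejected in iteration $l\ge2$. Whether or not
Step 2 is used,
\begin{equation}
h_{l+1}=2^{1-j_l}h_l. \label{halving}
\end{equation}

\subsection{Analysis of the predictor}

\begin{lem}\label{Distance}
If $\Phi(z,t)\le0.1$, then $\|z/z(t)-\one\|\le1.2\,\Phi(z,t)$.
\end{lem}

{\bf Proof:}
Put $u=x/x(t)-\one$, $v=s/s(t)-\one$ and $f=u+v+uv$. Then $\|f\|=\Phi$, and
$u^Tv\ge0$ by (\ref{mono}). If $u_jv_j>0$, then $(1+u_j)(1+v_j)=1+f_j$ and the
positivity of both factors give $|u_j|,|v_j|\le|f_j|$. The positive entries of $uv$
therefore sum to at most $\Phi^2$, and so $\|uv\|_1\le2\Phi^2$. Hence
$\|(u,v)\|\le\|u+v\|\le\Phi+2\Phi^2\le1.2\Phi$.
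\qed

Define the vector of local exponents of the central path by
\[
q(t)=-\frac{d}{dt}\ln x(t),\qquad\text{so that}\qquad
\one-q(t)=-\frac{d}{dt}\ln s(t).
\]
For a compact interval $T$ let
\[
d(T)=\min_{\pi\in\{0,\frac12,1\}^n}\ \max_{t\in T}\ \|q(t)-\pi\|.
\]
This quantity is monotone in $T$. Applying (\ref{mono}) to the tangent of the path
gives $q^T(\one-q)\ge0$, that is, $\|q-\frac12\one\|^2\le n/4$. Therefore
\begin{equation}
d(T)\le\sqrt n/2\quad\text{for every }T. \label{trivial}
\end{equation}
With iteration $l\ge2$ we associate the interval $P_l=[t_{l-2},\,t_l+2h_l]$, whose
length is $H_l=h_{l-1}+3h_l$.

\begin{lem}\label{Predictor}
Let $l\ge2$, $H=H_l$ and $d=d(P_l)$. If $dHe^{2H}\le\tau$, then $j_l=0$. In every
case $j_l=\Oh((1+d)H)$.
\end{lem}

{\bf Proof:}
Consider the trial $h=2^{1-j}h_l$, where $j\ge0$, and put $t=t_l+h$. Let
$\nu=\sqrt{\mu(t)}$ and $\nu_i=\sqrt{\mu(t_{l-i})}$ for $i=0,1,2$. Write
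$a_0=\nu_0-\nu$, $a_1=\nu_1-\nu_0$ and $a_2=\nu_2-\nu_1$. Convexity of $e^{-t/2}$
gives $a_0/h\le a_1/h_l\le a_2/h_{l-1}$, so $a_0\le2^{1-j}a_1$ and $a_1\le2a_2$.
Lagrange's formula reads $\tilde z=\sum_i\ell_iz^{l-i}$, where $\sum_i\ell_i=1$ and
\begin{gather*}
|\ell_0|=\Big(1+\frac{a_0}{a_1}\Big)\Big(1+\frac{a_0}{a_1+a_2}\Big)\le7,\\
|\ell_1|=\frac{a_0(a_0+a_1+a_2)}{a_1a_2}\le14\cdot2^{-j},\qquad
|\ell_2|=\frac{a_0(a_0+a_1)}{a_2(a_1+a_2)}\le8\cdot2^{-j}.
\end{gather*}
In particular $\tilde z$ satisfies the linear equations.

Let $\pi$ attain the minimum in $d(P_l)$, and put $\bar\pi=(\pi,\one-\pi)$ and
$\theta_i=t-t_{l-i}\in[h,H]$. Integrating the exponents gives
\[
z(t_{l-i})=z(t)\exp(\theta_i\bar\pi+\omega^i),\qquad
\|\omega^i\|\le\Omega_i:=\sqrt2\,d\,\theta_i .
\]
Each entry of $\exp(\theta_i\bar\pi)=(\nu_i/\nu)^{2\bar\pi}$ is a monomial of degree
at most two in $\nu_i$. Extrapolation reproduces it exactly, so
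$\sum_i\ell_i\exp(\theta_i\bar\pi)=\one$.

Steps at most double from one iteration to the next, which gives
$h+\theta_i\le22h_{l-i}$. (The extreme case is
$2h+h_l+h_{l-1}\le(16+4+2)h_{l-2}$.) By (\ref{target}) and Lemma~\ref{Distance} we
may write $z^{l-i}=z(t_{l-i})(\one+\gamma^i)$ with
$\|\gamma^i\|\le1.2\tau e^{-h-\theta_i}$. Consequently
\[
\tilde z/z(t)-\one=\sum_i\ell_i\exp(\theta_i\bar\pi)
\big(\gamma^i\exp(\omega^i)+\exp(\omega^i)-\one\big).
\]
Using $|e^a-1|\le|a|e^{|a|}$ and $h\le\theta_i$, we obtain
\[
e^h\|\tilde z/z(t)-\one\|\le\sum_i|\ell_i|F_i,\qquad
F_i=e^{\Omega_i}\big(1.2\tau+\Omega_ie^{2\theta_i}\big).
\]
The trial is accepted if this sum is at most $87\tau$. Indeed, the norm
$a=\|\tilde z/z(t)-\one\|$ is then at most $0.0087e^{-h}$, so $\tilde z>0$ and
$\Phi(\tilde z,t)\le\sqrt2\,a+a^2/2\le0.05e^{-h}$.

If $d\theta_ie^{2\theta_i}\le\tau$, then $F_i\le3\tau$. Under the hypothesis
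$dHe^{2H}\le\tau$ this holds for all $i$, and for $j=0$ the sum is at most
$29\cdot3\tau$. This proves the first claim.

For the second, put $Y=(1+d)H$. In every case
$F_i\le e^{2\Omega_i+2\theta_i}\le e^{3Y}$. Suppose that $2^{-j}e^{3Y}\le\tau/2$. Then
$(1+d)\theta_0\le2^{-j}Y\le\tau/2$, so $F_0\le3\tau$, and the sum is at most
$21\tau+11\tau$. Hence $j_l\le16+5Y$. Finally, $j_l\ge1$ forces $Y>\tau/2$ by the first
claim, so $j_l=\Oh(Y)$.
\qed

\subsection{Analysis of the central path}

We lift a primal-dual point $(x,s)$ to $w=(x,u,s,v)$, where $u=Rx$ and $v=-DRx$. The
difference of two lifted solutions of the linear equations has
$(\Delta x,\Delta u)\in V$ and $\Delta s=-R^T\Delta v-A^T\Delta y$, which implies
$(\Delta s,\Delta v)\in V^\perp$. It therefore belongs to
\[
U=V\times V^\perp,\qquad\dim U\le2n.
\]
The elementary vectors of $U$ are those of $V$ and $V^\perp$ padded with zeros, so
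the ratios of their nonzero entries are at most $\kappa$ in modulus.

Let $I$ index the coordinates of $z=(x,s)$ and let $J$ index those of $(u,v)$. We
pair $x_j$ with $s_j$ and $u_j$ with $v_j$, and write $\ib$ for the partner of
coordinate $i$. In this subsection $z=z(t)$ and $\mu=\mu(t)$. Give each coordinate a
reference size $\zeta_i$, equal to $z_i$ for $i\in I$, to $\sqrt{\mu/D_j}$ for $u_j$,
and to $\sqrt{\mu D_j}$ for $v_j$. Then $\zeta_i\zeta_\ib=\mu$ for all $i$. The
orthogonality of $V$ and $V^\perp$ gives, for $f,g\in U$,
\begin{equation}
\sum_{i}f_ig_\ib=0,\qquad
\|f/\zeta\|^2=\sum_{\text{pairs }\{i,\ib\}}
\Big(\frac{f_i}{\zeta_i}+\frac{f_\ib}{\zeta_\ib}\Big)^2 . \label{orth}
\end{equation}
Let $w^*$ be the lift of $z^*$. The vectors $\Delta=w(t)-w^*$ and $\dot w=-dw(t)/dt$
lie in $U$ and satisfy
\begin{equation}
\frac{\dot w_i}{\zeta_i}+\frac{\dot w_\ib}{\zeta_\ib}=1\quad(i\in I),\qquad
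\frac{\dot w_i}{\zeta_i}+\frac{\dot w_\ib}{\zeta_\ib}
=\frac{\Delta_i}{\zeta_i}+\frac{\Delta_\ib}{\zeta_\ib}=0\quad(i\in J). \label{pairs}
\end{equation}
Dividing the identity $x^Ts=s^Tx^*+x^Ts^*+(x-x^*)^TQ(x-x^*)$ by $\mu$ gives
\begin{equation}
\sum_{i\in I}\frac{z_i^*}{z_i}
+\frac12\sum_{i\in J}\Big(\frac{\Delta_i}{\zeta_i}\Big)^2=n. \label{gap}
\end{equation}
In particular $z^*\le nz$.

We now attach a {\it scale} $\lambda_\alpha$ to each coordinate $\alpha$ in the
following three disjoint sets:
\[
\begin{array}{ll}
\cS_0=\{\alpha\in I\mid z^*_\alpha>0\}, & \lambda_\alpha=z^*_\alpha,\\[2pt]
\cS_{1/2}=J, & \lambda_\alpha=\zeta_\alpha,\\[2pt]
\cS_1=\{\alpha\in I\mid z^*_{\bar\alpha}>0\},\quad &
\lambda_\alpha=\mu/z^*_{\bar\alpha}.
\end{array}
\]
For $\alpha\in\cS_o$ the scale $\lambda_\alpha$ is a constant multiple of $\mu^o$, and
we call $o$ its {\it order}. If $\lambda$ is a scale of order $o$, then $\mu/\lambda$
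is a scale of order $1-o$.

\begin{lem}\label{Bottleneck}
Let $g$ be a term of a conformal decomposition of $\Delta$ in $U$. There is a scale
$\lambda_\alpha$ with $g_\alpha\ne0$, called the bottleneck of $g$, such that
\[
\frac{|g_i|}{n}\le\Big|\frac{g_i}{g_\alpha}\Big|\lambda_\alpha\le3n\zeta_i
\qquad\text{for all }i\in I\cup J.
\]
\end{lem}

{\bf Proof:}
Let $\beta$ be the largest of the numbers $0$, $-g_\alpha/\lambda_\alpha$ for
$\alpha\in\cS_0$, and $|g_\alpha|/\lambda_\alpha$ for
$\alpha\in\cS_{1/2}\cup\cS_1$. By conformality and (\ref{gap}), these numbers are at
most $1$ on $\cS_0$, at most $\sqrt{2n}$ on $\cS_{1/2}$, and at most
$z_\alpha/\lambda_\alpha=z^*_{\bar\alpha}/z_{\bar\alpha}\le n$ on $\cS_1$. Hence
$\beta\le n$.

Take any $\beta'>\beta$ and put $f=g/\beta'$. Then $z_i^*+f_i\ge0$ for all $i\in I$.
On $\cS_0$ this follows from the definition of $\beta$, and elsewhere from
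$\Delta_i=z_i>0$. We have $\sum_if_i\Delta_\ib=0$ by (\ref{orth}), and
$\Delta_\ib=\mu/z_i-z^*_\ib$ for $i\in I$. Since $|\cS_1|\le n$ and $|J|\le2n$, this
gives
\[
\sum_{i\in I}\frac{f_i}{z_i}
=\sum_{i\in\cS_1}\frac{f_i}{\lambda_i}
-\sum_{i\in J}\frac{f_i}{\zeta_i}\,\frac{\Delta_\ib}{\zeta_\ib}
\le2n+\frac12\sum_{i\in J}\Big(\frac{\Delta_i}{\zeta_i}\Big)^2 .
\]
Together with (\ref{gap}) we obtain $\sum_{i\in I}(z_i^*+f_i)/z_i\le3n$. Every term of
this sum is nonnegative, so $-nz_i\le-z_i^*\le f_i\le3nz_i$ for $i\in I$. For $i\in J$
we have $|f_i|\le\zeta_i$.

Letting $\beta'$ decrease to $\beta$ gives $|g_i|\le3n\beta\zeta_i$ for all $i$. As
$g\ne0$, it follows that $\beta>0$. Choose $\alpha$ attaining the maximum which
defines $\beta$. Then $|g_i/g_\alpha|\lambda_\alpha=|g_i|/\beta$, and both
inequalities follow.
\qed

Let $\Gamma_0=(n\kappa)^7$. Given $\Gamma\ge\Gamma_0$ and a time $t$, we use the
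following terms.
\begin{itemize}
\item A scale is {\it near} coordinate $i$ if it is within a factor $\Gamma$ of
$\zeta_i$.
\item A scale is {\it crowded} if it is within a factor $\Gamma^2$ of a scale of a
different order.
\item A coordinate is {\it active} if some crowded scale is near it.
\end{itemize}
Two scales of different orders which are near the same coordinate are both crowded.
The map $\lambda\mapsto\mu/\lambda$ preserves crowdedness and takes the scales near $i$
to those near $\ib$. Hence partners are active at the same times.

\begin{lem}\label{Tangent}
Let $\Gamma\ge\Gamma_0$, and let $T$ be a compact interval on which no scale of order
$1/2$ is ever crowded. Let $\act(T)$ be the number of variables $x_j$ which are active
at some time in $T$. Then
\[
d(T)\le5\sqrt{\act(T)}+\Gamma_0/\Gamma .
\]
\end{lem}

{\bf Proof:}
Fix $t\in T$ and a conformal decomposition of $\Delta$ with at most $2n$ terms. Put
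$\eta=3n^2\kappa/\Gamma<1/2$. Call a term $g$ {\it significant} at $i$ if
$|g_i|\ge n\kappa\zeta_i/\Gamma$. In that case Lemma~\ref{Bottleneck} places
$|g_i/g_\alpha|\lambda_\alpha$ between $\kappa\zeta_i/\Gamma$ and $3n\zeta_i$. This
number is within a factor $\kappa$ of $\lambda_\alpha$, so the bottleneck of $g$ is
near $i$. The sum of $|g_i|$ over the other terms is at most
$2n^2\kappa\zeta_i/\Gamma$.

Every coordinate $i$ has a scale near it. If $i\in J$, or if $i\in I$ and
$z_i^*\ge z_i/\Gamma$, its own scale is near it. Otherwise $\Delta_i\ge z_i/2$, and
some term is significant at $i$.

Give a term $g$ the weight $\varphi(g)=0$ if its bottleneck is crowded, and otherwise
let $\varphi(g)$ be the order of its bottleneck. Our approximation to the tangent is
\[
f=\sum_g\varphi(g)\,g\in U .
\]

Suppose first that $i$ is not active. The scales near $i$ are not crowded and have a
common order $\pi_i(t)$, and $\pi_i(t)+\pi_\ib(t)=1$. Each term significant at $i$ has
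weight $\pi_i(t)$, so
\[
|f_i-\pi_i(t)\Delta_i|\le2n^2\kappa\zeta_i/\Gamma .
\]
If $i\in I$ and $\pi_i(t)\ne0$, then $z_i^*<z_i/\Gamma$, since otherwise a scale of
order $0$ would be near $i$. Thus
\begin{equation}
|f_i/z_i-\pi_i(t)|\le\eta\qquad\text{for every inactive }i\in I. \label{inactI}
\end{equation}
The scale of a coordinate $i\in J$ is not crowded, by hypothesis. Hence all scales near
$i$ have order $1/2$, the coordinate is inactive, and
\begin{equation}
|f_i-\Delta_i/2|\le\eta\zeta_i\qquad\text{for every }i\in J. \label{inactJ}
\end{equation}

Suppose now that $i\in I$ is active. We claim that $|f_i|\le z_i$. If $\Delta_i\ge0$,
conformality gives $0\le f_i\le\Delta_i\le z_i$. If $\Delta_i<0$, then
$z_i<z_i^*\le nz_i$, so a scale of order $0$ is near $i$. Every scale near $i$ then has
order $0$ or is crowded. All terms significant at $i$ therefore have weight zero, and
$|f_i|\le\eta z_i$.

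Apply the second identity of (\ref{orth}) to $\dot w-f$ and use (\ref{pairs}). An
active pair contributes at most $9$. By (\ref{inactI}) and (\ref{inactJ}), each of the
at most $2n$ other pairs contributes at most $4\eta^2$. The $x$-part of $\dot w/\zeta$
is $q(t)$. Writing $f_x$ for the $x$-part of $f$, we get
\begin{equation}
\|q(t)-f_x/x\|\le3\sqrt{\act(T)}+3\sqrt n\,\eta. \label{qf}
\end{equation}

It remains to choose one vector $\pi$ for the whole of $T$. Suppose that $x_j$ is never
active on $T$. For each of the three orders, consider the set of times in $T$ at which
a scale of that order is near $x_j$. These sets are closed, disjoint and cover $T$.
Hence $\pi_j(t)$ is constant on $T$, and we take this constant as $\pi_j$. For the
other variables we take $\pi_j=0$ and note that $|f_j/x_j|\le2$ at every $t\in T$. Then
$\|f_x/x-\pi\|\le2\sqrt{\act(T)}+\sqrt n\,\eta$. Adding (\ref{qf}) proves the lemma,
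because $4\sqrt n\,\eta=12n^{5/2}\kappa/\Gamma\le\Gamma_0/\Gamma$.
\qed

For $G>0$ we cover the real line by the {\it windows} $T_i=[iG,(i+2)G]$,
$i\in\mathbb Z$.

\begin{lem}\label{Path}
Let $G=\ln(n\kappa)$, $W=k^2+2\rho k$ and $E=3\rho nk$. There is a set
$\cC\subset\RR$ of at most $W$ points such that, for every compact interval $T$ and
every $\sigma\ge0$,
\begin{equation}
\operatorname{dist}(T,\cC)\ge37G+5\sigma\quad\Longrightarrow\quad
d(T)\le e^{-\sigma}. \label{decay}
\end{equation}
Moreover,
\begin{equation}
\sum_{i\in\mathbb Z}d(T_i)^2=\Oh(E). \label{energy}
\end{equation}
\end{lem}

{\bf Proof:}
The logarithm of the ratio of two scales of different orders is an affine function of
$t$ whose slope has modulus at least $1/2$. Call its zero a {\it crossing}. A scale can
be crowded only within distance $4\ln\Gamma$ of one of its crossings.

At a crossing of orders $0$ and $1$ we have $\mu=aa'$ for positive entries $a,a'$ of
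$z^*$. These crossings lie in $k^2$ intervals of length $2G$. At a crossing which
involves order $1/2$ we have $\mu=a^2D_j^{\pm1}$. These crossings lie in $2\rho k$
intervals of length $3G$. Let $\cC$ consist of the midpoints of all these intervals.

If $\operatorname{dist}(T,\cC)\ge37G+5\sigma$, then every crossing is at distance at
least $35G+5\sigma$ from $T$. For $\Gamma=\Gamma_0e^\sigma$ we have
$4\ln\Gamma=28G+4\sigma$, so no scale is crowded on $T$. Lemma~\ref{Tangent} now gives
(\ref{decay}).

We turn to (\ref{energy}). By (\ref{decay}) and $G\ge\ln2$, the windows at distance at
least $37G$ from $\cC$ contribute $\Oh(W)$, as they give two geometric series for each
point of $\cC$. There are $\Oh(W)$ other windows, and for them we take
$\Gamma=\Gamma_0$. A scale of order $1/2$ is crowded in only $\Oh(\rho k)$ of them, and
by (\ref{trivial}) these contribute $\Oh(\rho kn)$. Each remaining window has
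$d(T_i)^2\le50\act(T_i)+2$. Since $W\le E$, it suffices to show that a given variable
$x_j$ is active in only $\Oh(k)$ of the remaining windows.

Consider a time at which $x_j$ is active and no scale of order $1/2$ is crowded. Then
$x_j$ is within a factor $\Gamma_0^3$ of a scale of order $0$ and of a scale of order
$1$. In other words, both $x_j$ and $s_j=\mu/x_j$ are within a factor $\Gamma_0^3$ of
positive entries of $z^*$. Label each of the two variables by one of the $k$ covering
intervals which contains such an entry. Two values with the same label differ by a
factor of at most $n\kappa\Gamma_0^6=e^{43G}$.

The path is nearly monotone. For $t'\ge t$, inequality (\ref{mono}) gives
$s(t)^Tx(t')+x(t)^Ts(t')\le2n\mu(t)$, and therefore
\begin{equation}
z(t')\le2n\,z(t)\le e^{2G}z(t). \label{nearmono}
\end{equation}

Take a finite increasing sequence of times of the kind just described, with gaps larger
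than $90G$. Since $x_js_j=\mu$, across each gap one of $x_j$ and $s_j$ falls by a factor
larger than $e^{45G}$. By (\ref{nearmono}) it afterwards stays below $e^{-43G}$ times
its value at the start of the gap. It can never again carry the label it had there.
There are $2k$ combinations of a variable and a label, so the sequence has at most
$2k+1$ members. Taking a maximal sequence, we see that all the times in question lie
within $90G$ of at most $2k+1$ points. They meet $\Oh(k)$ windows.
\qed

\subsection{Analysis of the number of solves}

\begin{lem}\label{Count}
Let $G\ge\ln n$ and $1\le W\le E$. Suppose that (\ref{decay}) and (\ref{energy}) hold
for a set $\cC$ of at most $W$ points. Then the number $N$ of iterations of the
algorithm is $\Oh(\ln(nL)+M_1+M_2)$, where
\begin{align*}
M_1&=\min\big\{\sqrt n\,L,\ \sqrt{EG\min\{L,WG\}}\big\},\\
M_2&=\min\big\{L,\ \sqrt{WGL},\ WG\ln^2L\big\}.
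\end{align*}
Moreover $t_N\le3L$.
\end{lem}

{\bf Proof:}
We have $N\ge3$ and $h_N\le2h_{N-1}\le2t_{N-1}<2L$, so $t_N\le3L$. Since
$h_2=h_{\min}$, equation (\ref{halving}) gives
\begin{equation}
N=2+\log_2(h_N/h_{\min})+\sum_{l=2}^{N-1}j_l
=\Oh(\ln(nL))+\sum_{l=2}^{N-1}j_l. \label{Nsum}
\end{equation}
From now on we consider only iterations with $j_l\ge1$. For these,
Lemma~\ref{Predictor} gives $d(P_l)>\tau e^{-2H_l}/H_l>e^{-10-3H_l}$. By (\ref{decay}),
the whole of $P_l$ lies within distance $\Oh(G+H_l)$ of a point of $\cC$.

The interval $[t_{l-2},t_l]$ is contained in $P_l\cap[0,L]$ and has length at least
$H_l/3$. Apart from endpoints, no point belongs to more than two such intervals. Hence,
for every interval $T$,
\begin{equation}
\sum_{l:\,P_l\subset T}H_l\le6\,|T\cap[0,L]|, \label{packing}
\end{equation}
where $|\cdot|$ denotes length.

Consider first the iterations with $H_l\le G$. Each $P_l$ is contained in a window at
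distance $\Oh(G)$ from $\cC$. Let $B$ index these $\Oh(W)$ windows, and put
$\theta_i=|T_i\cap[0,L]|\le2G$. By Lemma~\ref{Predictor} and (\ref{packing}), the sum of
$j_l$ over these iterations is at most a constant times
\[
\sum_{i\in B}(1+d(T_i))\,\theta_i
\le\Big(2G\sum_{i\in B}(1+d(T_i))^2\Big)^{1/2}\Big(\sum_{i\in B}\theta_i\Big)^{1/2}.
\]
The left-hand side is $\Oh(\sqrt n\,L)$ by (\ref{trivial}). The right-hand side is
$\Oh(\sqrt{EG\min\{L,WG\}})$ by (\ref{energy}). These iterations therefore contribute
$\Oh(M_1)$.

Next consider, for $i=0,1,\dots$, the iterations with $2^iG<H_l\le2^{i+1}G$. The list
of trials in Step 1 has at most $\log_2(H_l/h_{\min})$ members, so $j_l=\Oh((i+1)G)$.
Applying (\ref{packing}) to an interval of length $\Oh(2^iG)$ around each point of
$\cC$ shows that there are $\Oh(W)$ such iterations. Applying it to the whole line shows
that there are $\Oh(L/(2^iG))$. The total contribution is thus at most a constant times
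\[
\sum_i(i+1)\min\{WG,\,2^{-i}L\},
\]
where only $i=\Oh(\ln L)$ can occur because $H_l\le3L$. We may bound the minimum by
either of its arguments or by their geometric mean. This shows that the sum is
$\Oh(M_2)$.
\qed

We can now state the results. Recall that $L_1$ and $L_2$ are defined in (\ref{L1L2})
and may be computed from any factorization of $Q$ as in Section~\ref{Back} and any
optimal point.

\begin{teo}\label{Main}
Let $\delta\in(0,1)$, $\hat z\in N_S(0.5)$ and $0<\varepsilon\le\mu^0$. The algorithm
returns a point of $N_2(0.1)$ with $x^Ts/n\le\varepsilon$.

{\rm(i)} If every solve satisfies $\|r\|_2\le\delta\|\xi\|_2$, the number of solves is
\[
\Oh\left(\frac{L+\sqrt{n\,\min\{L,L_1\}\,\min\{L,L_2\}}}{1-\delta}\right).
\]

{\rm(ii)} If every solve satisfies $\|r\|_\infty\le\delta\|\xi\|_\infty$, the number of
solves is
\[
\Oh\left(\frac{L+\ln n\,\sqrt{nL\,\min\{L,L_1\}}}{1-\delta}\right).
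\]

{\rm(iii)} In both cases the solves involve only $\Oh(\sqrt{nL_1L_2}+L_2\ln^2L)$
different Newton matrices.
\end{teo}

{\bf Proof:}
Including the initial centring, the algorithm takes $\Oh(\sqrt n+N)$ Newton steps.
Summing (\ref{cost}) and using $\sum_{l=1}^Nh_l=t_N\le3L$, we find that it makes
\begin{equation}
\Oh\left(\frac{L+(\sqrt n+N)(1+\ln c_p)}{1-\delta}\right) \label{total}
\end{equation}
solves. Apply Lemma~\ref{Count} with the parameters of Lemma~\ref{Path}, for which
$EG=3nL_1$ and $WG\le2L_2$. Distinguishing the cases $L\le L_1$ and $L>L_1$ gives
\[
\sqrt n+M_1=\Oh\big(\sqrt{n\min\{L,L_1\}\min\{L,L_2\}}\big).
\]
Part (i) now follows from $M_2\le L$. Since $L_2\le2nL_1$, we also have
$M_2=\Oh(\sqrt{nL\min\{L,L_1\}})$, which gives (ii). Part (iii) follows from
$M_2\le2L_2\ln^2L$. In each case the term $\ln(nL)$ is absorbed by the others.
\qed

Three special cases are worth recording, each for a fixed $\delta$.
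\begin{itemize}
\item For an arbitrary $Q$ take $D=I$. Then $L_1\le n\ln(n\kappa)$ and
$L_2\le2n^2\ln(n\kappa)$, and we obtain (\ref{intro2}) and (\ref{introInf}). The vectors
$b$ and $c$ affect these bounds only through $\mu^0$.
\item For a diagonal $Q$ let $R$ consist of rows of the identity matrix. The elementary
vectors of $V$ are those of the null space of $A$ with some entries repeated, so
$\kappa=\kappa_A$. Part (i) gives $\Oh(L+n^{2.5}\ln(n\kappa_A))$ solves, whatever the
entries of $Q$.
\item If $k$ and $\rho$ are bounded, part (i) gives $\Oh(L+\sqrt n\ln(n\kappa))$ solves.
\end{itemize}

The condition measure can be removed altogether at the price of an exponential additive
term. For LP and exact layered steps, a bound of this kind was first proved in
\cite{ADLNV}.

\begin{teo}\label{Uniform}
Under the assumptions of Theorem~\ref{Main}, and for either norm, the algorithm makes
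$\Oh\big((L+2^{\Oh(n)})/(1-\delta)\big)$ solves, uniformly in $A$, $Q$, $b$ and $c$.
\end{teo}

{\bf Proof:}
Let $\Theta$ be the set of ratios $|g_i/g_j|$ of nonzero entries of elementary vectors
of $U$. It contains $1$ and is closed under inversion. It has $2^{\Oh(n)}$ members,
because an elementary vector is determined up to a multiple by its support. Enlarge the
family of scales to all $\vartheta\lambda_\alpha$ with $\vartheta\in\Theta$, keeping the
orders. The new family is still closed under $\lambda\mapsto\mu/\lambda$.

Let $\Gamma\ge n^7$, and let $T$ be a compact interval on which no member of the
enlarged family is crowded. The proof of Lemma~\ref{Tangent} used the definition of
$\kappa$ only to pass from $|g_i/g_\alpha|\lambda_\alpha$ to a scale of the same order.
That number is now itself a scale. The proof therefore applies with $\kappa$ replaced by
$1$, with no active coordinates, and with $\varphi(g)$ equal to the order of the
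bottleneck of $g$. It gives $d(T)\le n^7/\Gamma$.

Let $\cC$ be the set of crossings of the enlarged family, and put $W=1+|\cC|=2^{\Oh(n)}$
and $G=\ln n$. Then (\ref{decay}) follows as in Lemma~\ref{Path}. Together with
(\ref{trivial}) it gives (\ref{energy}) with $E=nW$. Lemma~\ref{Count} yields
$N\le2^{\Oh(n)}\ln^2L$. Finally, $a\ln^2L=\Oh(a\sqrt L)=\Oh(a^2+L)$ for every $a>0$, so
(\ref{total}) has the stated order.
\qed

\section{Practical aspects of the inexact IPM}
\label{Prac}

The algorithm uses $A$ and $Q$ only through the system (\ref{Newton}). It does not need
the factorization of $Q$, the numbers $\kappa$, $k$ and $\rho$, or a guess of the optimal
partition. The predictor stores three iterates and costs $\Oh(n)$ operations per trial.
By (\ref{Nsum}) there are at most $2N$ trials in all. The method is therefore compatible
with matrix-free linear algebra.

As in \cite{Gondzio}, the first two equations of (\ref{Newton}) must hold exactly. If an
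iterative method is applied to the augmented system
\[
\begin{bmatrix}-Q-\operatorname{diag}(s/x)&A^T\\ A&0\end{bmatrix}
\begin{bmatrix}\Delta x\\ \Delta y\end{bmatrix}
=\begin{bmatrix}-\xi/x\\0\end{bmatrix},
\]
this means that the residual of the second block vanishes and that the residual $r_x$ of
the first satisfies $\|xr_x\|_p\le\delta\|\xi\|_p$. In place of the restarts behind
(\ref{refine}), one may simply run the iterative method to the tolerance $\phi$. That
tolerance stays bounded away from zero for steps of bounded length. It is tightened only
when the gap falls by a correspondingly large factor.

The exponents $q(t)$ do not change when the variables are rescaled. Lemma~\ref{Path} may
thus be applied to any rescaled copy of the problem, and Theorem~\ref{Main} holds with
the most favourable scaling, which need not be computed.

The analysis assumes exact arithmetic outside the linear solver, and its numerical
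constants were chosen to keep the proofs short. We have not tested the method
computationally.

\section{Conclusions}
\label{Conclusions}

We have shown that the dimension and the accuracy need not multiply each other in the
complexity of an inexact feasible IPM for convex quadratic programming. With any fixed
relative residual below one in the Euclidean norm, the same algorithm needs
$\Oh(\sqrt n\,L)$ solves and $\Oh(L+n^2\ln(n\kappa))$ solves. For either norm, the cost
as $\varepsilon\to0$ is of the same order as that of refining the solution of a single
linear system to relative accuracy $\varepsilon/\mu^0$. We do not know whether the power
$n^2$ can be lowered, or whether the factor $\ln n$ in the bound for the infinity norm is
necessary.

\end{document}
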